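\documentclass[notitlepage,showkeys]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{pr}

\begin{document}

\title{Undetectable Sample Selection for the Perceptron Model:\\ Large Pools and Budgets below the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A training set picked from a large pool can be far more useful than a random one. We ask whether the picking must be visible in the training set. We consider the teacher-student perceptron in dimension $N$, with a Gaussian pool of $\alpha N$ samples, a selector that sees all labels and keeps $nN$ samples, and a student that outputs the center of mass of the version space. We assume that $0<n<1$ and that $\alpha\to\infty$ subexponentially in $N$. We prove that the selected, correctly labeled samples can imitate i.i.d.\ inputs labeled by any randomly rotated rule. The imitation holds up to a vanishing fraction of the samples, and in total variation once $\alpha$ exceeds a power of $\ln N$. The smallest test error compatible with it is $(1+o(1))\pi^{-1}e^{-\HH}(n/e\alpha)^n$, where $\HH$ is the label entropy per dimension of the imitated rule. When passive sampling is imitated, $e^{-\HH}$ is the typical Gardner volume. Imitating purely random labels is asymptotically optimal among all selectors. Every limiting error in $[0,1/2)$ can be produced under each disguise. The observer is assumed to see only the training set, and the selectors are not claimed to be efficient.
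\end{abstract}

\keywords{Sample selection, Perceptron model, Gardner volume, Spread lemma}

\maketitle

\section{Introduction}

A learning algorithm is usually analyzed as if its training set had been drawn at random. In practice the set is often picked from a much larger pool, by an active learning routine, a pruning heuristic or a person. Cui, Saglietti and Zdeborov\'a \cite{CSZ} studied the effect of this choice in the teacher-student perceptron. They count the subsets of a random pool according to their Gardner volume, and they distinguish label-agnostic strategies from label-informed ones, which may look at the labels of the pool. In their picture the quality of a subset is read from the subset itself, through its volume. The good subsets are large deviations, with atypically small volumes and correlated samples.

This raises a question which, to our knowledge, has not been asked: \emph{must a useful selection leave a trace in the selected data?} The question matters to anyone who receives a data set without the pool it came from. Such a person may test whether the data look i.i.d., and may then trust the learning curve for i.i.d.\ data. One would like to know how far from that curve the true error can be when every possible test is passed.

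We answer this for label-informed selection of $nN$ out of $\alpha N$ Gaussian samples in dimension $N$, when $n<1$ and $\alpha$ lies between a power of $\ln N$ and $e^{o(N)}$. The student is the usual Bayes point and is unaware of the selection. A selector can make the training set indistinguishable, in total variation, from a passive sample, while reducing the test error to
\begin{equation}\label{eq:intro}
\epsilon_g\sim\frac{v(n)}{\pi}\Big(\frac{n}{e\alpha}\Big)^{n},
\end{equation}
where $v(n)$ is the typical Gardner volume. No selector with this disguise does better. Without any disguise, the optimum is given by the same formula with $v(n)$ replaced by the volume-halving value $2^{-n}$. That optimum is attained by a training set which is indistinguishable from Gaussian inputs with \emph{independent random labels}. Both statements are cases of one formula, valid for any randomly rotated labeling rule. If $\alpha\to\infty$ more slowly, the errors are the same and the disguise holds up to a vanishing fraction of the samples.

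Section~\ref{def} defines the problem and discusses related work. Section~\ref{entropy} bounds the error from below in terms of a label entropy. Section~\ref{main} constructs selectors that attain the bound, with the technical estimates deferred to the appendices. Section~\ref{impl} draws the consequences for the Gardner volume as a measure of informativeness.

\section{Definition of the problem and related work}\label{def}

The teacher $x^0$ is uniform on the unit sphere of $\mathbb R^N$. The pool consists of $P=\alpha N$ samples $(F^\mu,y^\mu)$, where the $F^\mu$ are independent standard Gaussian vectors and $y^\mu=\sign(F^\mu\cdot x^0)$. A \emph{selector} is a randomized map from the labeled pool to a set $S$ of $k=\lfloor nN\rfloor$ indices. It does not see $x^0$. The training set is the unordered set $D=\{(F^\mu,y^\mu):\mu\in S\}$. Throughout, $N\to\infty$ and
\begin{equation}\label{eq:regime}
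0<n<1\ \text{is fixed},\qquad \alpha=\alpha_N\to\infty,\qquad \ln\alpha=o(N).
\end{equation}
Since $\alpha$ may grow arbitrarily slowly, this covers the limit $N\to\infty$ followed by $\alpha\to\infty$. We write w.h.p.\ for ``with probability tending to one''.

The version space of $D$ is the cone $\{x: yF\cdot x\ge0\text{ for all }(F,y)\in D\}$. Let $V(D)$ be its standard Gaussian measure, so that $V(D)^{1/N}$ is the Gardner volume. Let $\bar x(D)$ be the mean of a standard Gaussian vector conditioned to lie in it. Unless stated otherwise, the student outputs the Bayes point $\hat x=\bar x/|\bar x|$ \cite{Watkin}, which is the direction estimated by message passing in \cite{CSZ}. Its test error is $\epsilon_g=\angle(\hat x,x^0)/\pi$.

A \emph{rule} is any measurable function $R:\mathbb R^N\to[0,1]$, and it may depend on $N$. Draw a Haar orthogonal matrix $O$ and $k$ independent Gaussian inputs. Give each input $F$, independently, the label $+1$ with probability $R(OF)$ and $-1$ otherwise. Call $\Q_R$ the law of the resulting set. The \emph{perceptron rule} $R(F)=\mathbf 1\{F_1>0\}$ gives the law of a passive sample from the pool. The \emph{random rule} $R\equiv1/2$ gives $\nu^k$, where $\nu$ is the law of a Gaussian input with an independent fair label. Noisy perceptrons and multilayer networks are rules too.

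A selector \emph{imitates $R$ with defect $\ell$} if $D$ can be coupled with $Z\sim\Q_R$ so that $|D\setminus Z|\le\ell$ w.h.p. A defect smaller than one means that the total variation distance between the law of $D$ and $\Q_R$ tends to zero. We then call the imitation \emph{undetectable}: no test that sees only $D$ does asymptotically better than guessing, whatever its running time.

Besides \cite{CSZ}, high-dimensional asymptotics of selection have been obtained for schemes that keep samples according to a score such as a margin \cite{Sorscher,Kolossov,CuiLu}. Optimization over all subsets is called super-teaching by Ma et al.\ \cite{Ma}, who view it as a coding problem and analyze two one-dimensional learners. Barak-Pelleg and Berend \cite{BB} extend this to general one-dimensional means with $k=o(P^{1/3})$, and obtain errors of order roughly $k!/P^k$. These works do not ask the selected set to have a prescribed law. Fukuchi, Hara and Maehara \cite{FHM} bias a sample while keeping it close to the original in Wasserstein distance, and Aden-Ali et al.\ \cite{AA} select subsets that pass hidden behaviors to language models. Asking the output to match a cover distribution is the standard requirement in steganography \cite{Cachin}.

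Our main tool comes from the spread lemma \cite{ALWZ,FKNP}, in the Bayesian proof of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}. The resampling argument of appendix~\ref{app:embed} is theirs, adapted to Poisson processes. We use it to embed a prescribed law in the pool. We also spend almost the whole pool on its first round, which preserves the sharp constant. The estimates on the Bayes point that make this possible are in appendices~\ref{app:bayes} and~\ref{app:planted}.

\section{The label entropy as the price of imitation}\label{entropy}

Let $\HH_R=\frac1N H(Y|F)\in[0,n\ln2]$ be the conditional entropy per dimension of the $k$ labels given the $k$ inputs under $\Q_R$. Define
\begin{equation}\label{eq:epsR}
\epsilon_R=\frac{e^{-\HH_R}}{\pi}\Big(\frac{n}{e\alpha}\Big)^n .
\end{equation}
For the perceptron rule, $\Q_R(Y|F)$ is the measure of the version space. Thus $e^{-\HH_R}$ is the typical Gardner volume $v(n)$, as observed in \cite{CSZ}, and its limit is computed in \cite{Barbier}. For the random rule $e^{-\HH_R}=2^{-k/N}$, which is the volume-halving value of \cite{SOS}. We write $\epsilon_{\rm perc}$ and $\epsilon_{\rm rand}$ in these two cases.

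\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and fix $\delta\in(0,1)$. Every selector has $\epsilon_g\ge(1-\delta)\epsilon_{\rm rand}$ w.h.p. Every selector that imitates $R$ with defect $o(N)$ has $\epsilon_g\ge(1-\delta)\epsilon_R$ w.h.p. Both bounds hold for any student that computes a direction from the unlabeled pool, the set $S$ and the labels on $S$.
\end{theorem}

For a set $Z$ of any size, with inputs $F$ and labels $Y$, let $r(Z)=2^{|Z|}\Q_R(Y|F)$. This is the density of a sample of that size from the rule, with respect to $\nu^{|Z|}$. It is invariant under a common rotation of the inputs. Deleting labels can only increase their probability, so
\begin{equation}\label{eq:delete}
r(Z)\le 2^{|T|}\,r(Z\setminus T)\qquad\text{for }T\subset Z.
\end{equation}

\begin{lemma}\label{lem:aep}
Under $\Q_R$, w.h.p.\ $|\ln r(Z)-k\ln2+N\HH_R|\le N^{2/3}$.
\end{lemma}

\begin{proof}
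The mean of $\ln r(Z)$ is $k\ln 2-N\HH_R$. Given $O$ the samples are independent, and the law of $r(Z)$ does not depend on $O$. The ratio $r(Z)/(2r(Z\setminus\{\mu\}))$ is the conditional probability of $y^\mu$ given the inputs and the other labels. Since $p\ln^2p\le1$ on $[0,1]$, its logarithm has second moment at most $2$. The Efron--Stein inequality gives $\mathrm{Var}\ln r(Z)\le2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma_N(s)$ be the uniform measure of a cap of angular radius $\arcsin s$ in the unit sphere of $\mathbb R^N$. With absolute constants,
\begin{equation}\label{eq:cap}
\sigma_N(s)\asymp s^{N-1}/\sqrt N\qquad(0<s\le1/2).
\end{equation}
Let $\mathcal A$ be a family of training sets. Given the unlabeled pool, the teacher is uniform, and each choice of $S$ and of labels on $S$ determines one estimate. The expected number of choices whose training set lies in $\mathcal A$ is $\binom Pk2^k\nu^k(\mathcal A)$. We take a union bound over these choices and use \eqref{eq:cap} and $\binom Pk\le(eP/k)^k$. For fixed $\vartheta>0$ this gives
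\begin{equation}\label{eq:master}
\PP(D\in\mathcal A,\ \epsilon_g\le\vartheta\epsilon_R)\le \vartheta^N\,2^ke^{-N\HH_R}\,\nu^k(\mathcal A)\,e^{o(N)} .
\end{equation}
The first claim follows with the random rule, $\vartheta=1-\delta$, and $\mathcal A$ the family of all sets.

For the second claim, let the integer $\ell=o(N)$ bound the defect. Let $\mathcal A$ consist of the sets that contain some $Z'$ of size $k-\ell$ with $r(Z')\ge2^{k-\ell}e^{-N\HH_R-N^{2/3}}$. By Lemma~\ref{lem:aep} and \eqref{eq:delete}, $D\in\mathcal A$ w.h.p. Markov's inequality gives $\nu^k(\mathcal A)\le\binom k\ell2^{\ell-k}e^{N\HH_R+N^{2/3}}$. The right side of \eqref{eq:master} is then at most $(1-\delta)^Ne^{o(N)}$.
\end{proof}

The proof says that the student receives at most $\ln\binom Pk$ nats from the choice of the subset and $N\HH_R$ nats from the labels. A selector and a student who agreed on a code might hope to use all of this. We now show that the ordinary Bayes point already does.

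\section{Optimal undetectable selection}\label{main}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and put $\gamma=n(1-n)/20$. For every rule $R$ and all fixed $\delta\in(0,1)$ and $\psi\in[0,\pi/2)$, there is a selector that imitates $R$ with defect $k\exp(-\alpha^\gamma)$ and for which the Bayes point satisfies
\[
|\epsilon_g-\psi/\pi|\le(1+\delta)\,\epsilon_R\qquad\text{w.h.p.}
\]
In particular, the imitation is undetectable if $\alpha\ge(\ln N)^{1/\gamma}$.
\end{theorem}

The case $\psi=0$ matches Theorem~\ref{thm:lower}, including the constant.

\subsection{Drawing the data before the teacher}

We first draw a training set $Z$ from the law to be imitated. We then plant a teacher $u$ at the desired angle from its Bayes point, blurred over a cap of radius
\[
s=(1+\delta/2)\,\pi\epsilon_R\asymp\alpha^{-n}.
\]
By symmetry $u$ is uniform. It remains to show that, given $u$, the set $Z$ is spread out enough to be found inside a pool.

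To measure spread, say that a random finite set has \emph{correlations at most $(\rho_j)$} if, for every $j\ge1$ and every $f\ge0$,
\[
\E\sum f(z_1,\dots,z_j)\le\rho_j\int f\,d\nu^j .
\]
The sum runs over ordered $j$-tuples of distinct elements of the set. Any random subset inherits these bounds.

\begin{proposition}\label{prop:planted}
There are constants $\eta,C>0$ and, for large $N$, a random triple $(Z,X,u)$ with $X\subset Z$ such that:
\begin{itemize}
\item[(a)] $Z$ has the law $\Q_R$ conditioned on an event $\mathcal E$ of probability $1-o(1)$, the unit vector $u$ is uniform, and $|\angle(u,\hat x(Z))-\psi|\le(1+o(1))s$;
\item[(b)] $u$ classifies every sample of $X$ correctly, and $|Z\setminus X|\le\frac k2e^{-\alpha^\gamma}$ w.h.p.;
\item[(c)] given $u$, the set $X$ has correlations at most $(\rho_j)$, where
\begin{align}
\rho_j&\le\frac{k!}{(k-j)!}\,2^ke^{-N\HH_R}s^{-N}e^{o(N)}&&\text{for all }j\le k,\label{eq:top}\\
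\rho_j&\le(k/s)^j(\ln\alpha)^{CN}&&\text{for }j\le k-k/\ln^2\alpha,\label{eq:mid}\\
\rho_j&\le\big(N\alpha^{(1+n)/2}\big)^j&&\text{for }j\le\eta k.\label{eq:low}
\end{align}
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:embed}
Let $t=2(1-\alpha^{-1/2})P$. The triple can be coupled with a Poisson process $\Pi$ of intensity $t\nu$, independent of $u$, so that $|X\setminus\Pi|\le\frac k2e^{-\alpha^\gamma}$ w.h.p.
\end{proposition}

The proofs are in appendices~\ref{app:planted} and~\ref{app:embed}. Bound \eqref{eq:top} fixes the constant in the error. Together with \eqref{eq:mid}, it lets the bulk of the pool cover all but $\eta k$ samples. Bound \eqref{eq:low} lets a negligible part of the pool cover nearly all of the rest.

\subsection{The selector}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The selector takes four steps.
\begin{enumerate}
\item It draws $u$ uniformly among the unit vectors consistent with all $P$ labels. This is a posterior sample, so $(u,\text{pool})$ has the law of $(x^0,\text{pool})$.
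\item It sets the last $k$ samples aside. From the others it takes the first $P'$, where $P'$ is Poisson with mean $t/2$. It adds an independent Poisson process of synthetic samples, with intensity $t\nu$ restricted to the samples that $u$ misclassifies. Given $u$, a pool sample has law $2\cdot\mathbf 1\{yF\cdot u>0\}\nu$, so the union $\Pi$ is Poisson with intensity $t\nu$.
\item It draws $(Z,X)$ from their conditional law given $(u,\Pi)$ in Proposition~\ref{prop:embed}.
\item It outputs $X\cap\Pi$, padded with the first $\ell=k-|X\cap\Pi|$ samples set aside.
\end{enumerate}
The event $P'>P-k$ has probability $o(1)$. On it, the missing samples of step 2 are simulated and the output is an arbitrary subset of the pool. Otherwise $X\cap\Pi$ contains no synthetic sample, by Proposition~\ref{prop:planted}(b), so $D$ is a subset of the pool. W.h.p.\ $|D\setminus Z|\le\ell\le ke^{-\alpha^\gamma}$, and the law of $Z$ is within $o(1)$ of $\Q_R$ in total variation. This proves the claim on the defect, which is smaller than one when $\alpha^\gamma\ge\ln N$.

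For the error we use the Vapnik--Chervonenkis bound of \cite{BEHW}. The probability that some halfspace fits all $P$ labels and has error above $\epsilon\ge8/P$ is at most $2(2eP/N)^N2^{-\epsilon P/2}$. Hence w.h.p.\ $\angle(u,x^0)=O(\ln\alpha/\alpha)$, which is $o(s)$ because $n<1$.

It remains to compare $D$ with $Z$ when $\ell>0$. The inputs set aside are independent of $(Z,X,\Pi)$. W.h.p.\ $D$ lies in the union of $Z$ and the first $\lfloor n(1-n)N\rfloor$ samples set aside. By \eqref{eq:DS}, the normalized Gram matrix of this union has spectrum bounded above and away from zero w.h.p. We may therefore apply Lemma~\ref{lem:bayes}(iii) to both $Z$ and $D$. For $Z$, property (E2) of $\mathcal E$ gives $|\bar x(Z)-\bar x(X\cap\Pi)|^2\le C\ell\ln(ek/\ell)$. For $D$, the right side of Lemma~\ref{lem:bayes}(iii) has conditional mean at most $C\ell$, by independence. Both squared distances are thus $o(s^2N)$ w.h.p. Since $|\bar x(Z)|\ge c\sqrt N$ by Lemma~\ref{lem:bayes}(ii), we get $\angle(\hat x(D),\hat x(Z))=o(s)$. Proposition~\ref{prop:planted}(a) and the triangle inequality finish the proof.
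\end{proof}

\section{Implications for the Gardner volume}\label{impl}

\subsection{Selections that look passive}

\begin{corollary}
Assume \eqref{eq:regime} and $\alpha\ge(\ln N)^{1/\gamma}$. Among selectors that imitate passive sampling undetectably, the optimal error is $(1+o(1))\epsilon_{\rm perc}$, and every limiting error in $[0,1/2)$ occurs. Every selector has $\epsilon_g<1/2$ almost surely.
\end{corollary}

\begin{proof}
Apply the two theorems to the perceptron rule. For the last claim, any $k$ inputs of the pool are almost surely linearly independent. By Lemma~\ref{lem:bayes}(i), $\bar x(D)$ is then a positive combination of the vectors $y^\mu F^\mu$, so $\bar x(D)\cdot x^0>0$.
\end{proof}

In this regime no statistic of the training set alone can predict the test error. This includes the Gardner volume and any cross-validation score. It does not contradict \cite{CSZ}, where the relation between volume and error concerns the typical subset of a given volume. The volume keeps an exact meaning: the cost of looking passive is the factor $\epsilon_{\rm perc}/\epsilon_{\rm rand}\sim v(n)/2^{-n}$, the ratio of the typical volume to the halving bound. This factor is at most $2^n<2$.

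\subsection{Optimal selections look like noise}

Call a selector \emph{optimal} if, for every $\delta>0$, $\epsilon_g\le(1+\delta)\epsilon_{\rm rand}$ w.h.p. Letting $\delta\to0$ slowly in Theorem~\ref{thm:upper} gives an optimal selector that imitates random labels. On the exponential scale, every optimal selector must do so.

\begin{corollary}
Assume \eqref{eq:regime} and consider an optimal selector. If $\nu^k(\mathcal A)\le e^{-cN}$ for some $c>0$, then $D\notin\mathcal A$ w.h.p. In particular $V(D)^{1/N}/v_0\to1$ in probability, where $v_0$ is the median Gardner volume of $k$ samples with random labels.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:master} for the random rule, with $1<\vartheta<e^{c}$. For the second, let $\xi$ be the matrix with rows $y^\mu F^\mu$, which is standard Gaussian under $\nu^k$. Then $V$ is the probability of the positive orthant under $\mathcal N(0,G)$, with $G=\xi\xi^\top/N$. If $G\preceq(1+b)G'$ and $G'\preceq(1+b)G$, comparing densities and rescaling the orthant gives $V\le(1+b)^kV'$. So $\ln V$ is a $C\sqrt N$-Lipschitz function of $\xi$ on the set where the spectrum of $G$ lies in $[\Lambda^{-1},\Lambda]$. For a suitable $\Lambda$ this set has probability at least $1-e^{-cN}$, by \eqref{eq:DS}. Gaussian concentration, applied to a Lipschitz extension, shows that any fixed deviation of $\frac1N\ln V$ from $\ln v_0$ has exponentially small probability. Now apply the first claim.
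\end{proof}

The subsets that generalize best therefore have the volume of Gardner's storage problem \cite{Gardner}, which does not depend on the size of the pool. A selector that pushes the volume below $v_0$ by a constant factor cannot be optimal for the error of the Bayes point.

\section{Conclusions}

For budgets $n<1$ and subexponential pools with $\alpha\to\infty$, we determined the best error of a label-informed selection that imitates a given rule. It depends on the rule only through its label entropy. Once $\alpha$ exceeds a power of $\ln N$, a selection can be nearly optimal, or nearly useless, and leave no trace in the selected data.

Several questions remain open. We did not prove undetectability in total variation for smaller $\alpha$, where our defect is a small positive fraction of the samples. We did not treat $n\ge1$. For $n>1$ formula \eqref{eq:epsR} cannot persist, because the whole pool only yields an error of order $1/\alpha$. Our selector is defined by conditional resampling, and we know no efficient implementation. Finally, the results say nothing about an observer who also sees the discarded inputs or holds fresh labeled samples.

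\appendix

\section{Notations and estimates for the Bayes point}\label{app:bayes}

For a set $Z$ of $k\le N$ samples, let $a$ be the matrix with rows $y^\mu F^\mu/\sqrt N$. Put $G=aa^\top$, $\bar x=\bar x(Z)$ and $\bar h=a\bar x$. We identify subsets of $Z$ with sets of indices. For $T\subset Z$, a subscript $T$ restricts to these indices, and $\bar x^T=\bar x(Z\setminus T)$. The span of the inputs in $T$ is $L_T$, and $\proj_T$ is the orthogonal projection onto it. Positive constants $c,C$ may change from line to line.

We use the following standard facts. Except with probability $2e^{-b^2/2}$, the singular values of a $j\times N$ standard Gaussian matrix lie in
\begin{equation}\label{eq:DS}
[\sqrt N-\sqrt j-b,\ \sqrt N+\sqrt j+b],
\end{equation}
see \cite{DS}. Marginals of log-concave functions are log-concave. A standard Gaussian conditioned on a convex set has covariance at most $I$ \cite{BL}, and this law $\PP$ satisfies the transport inequality $W_2(\PP',\PP)^2\le2\,\mathrm{KL}(\PP'\|\PP)$ for every $\PP'$ \cite{OV}.

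\begin{lemma}\label{lem:bayes}
Suppose that the spectrum of $G$ lies in $[\Lambda^{-1},\Lambda]$, and let $|T|=j$. With constants depending only on $\Lambda$:
\begin{itemize}
\item[(i)] $\bar x=a^\top\lambda$, where $ce^{-C\bar h_\mu^2}\le\lambda_\mu\le1/\bar h_\mu$;
\item[(ii)] $\sum_\mu\bar h_\mu^{-2}\le CN$ and $ck/\sqrt N\le|\bar x|\le\sqrt N$;
\item[(iii)] $|\bar x-\bar x^T|^2\le C(j+|a_T\bar x^T|^2)$;
\item[(iv)] if $\bar h_\mu\ge1$ for all $\mu\in T$, then $|\bar x-\bar x^T|^2\le Cj$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ be Gaussian conditioned on the version space of $Z$, and let $h=ax$. The density of $h$ is proportional to $\exp(-h^\top G^{-1}h/2)$ on the positive orthant. The component of $x$ in $\ker a$ is centered, so $\bar x=a^\top\lambda$ with $\lambda=G^{-1}\bar h$. Integration by parts shows that $\lambda_\mu$ is the density of $h_\mu$ at $0^+$. Log-concavity then gives $\PP(h_\mu\ge z)\le e^{-\lambda_\mu z}$, and hence $\bar h_\mu\le1/\lambda_\mu$.

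Given the other coordinates, $h_\mu$ is a normal variable conditioned to be positive. Before conditioning, its variance is $1/(G^{-1})_{\mu\mu}\in[\Lambda^{-1},\Lambda]$ and its mean is $b_\mu=h_\mu-(G^{-1}h)_\mu/(G^{-1})_{\mu\mu}$. Such a variable has density at least $ce^{-C(b_\mu)_+^2}$ at zero, and mean at least $\max\{(b_\mu)_+,\,c/(1+|b_\mu|)\}$. In particular $\E(b_\mu)_+^2\le\E h_\mu^2\le\bar h_\mu^2+\Lambda$, and Jensen's inequality completes (i).

The version space is a cone, so $\E|x|^2=N$. This gives $|\bar x|\le\sqrt N$ and $\E|b|^2\le CN$. By Jensen's inequality $\bar h_\mu\ge c/(1+\E|b_\mu|)$, so $\sum\bar h_\mu^{-2}\le CN$. The bound $k^2\le|\bar h|^2\sum\bar h_\mu^{-2}$ completes (ii).

Let $\PP_T$ be the Gaussian conditioned on the version space of $Z\setminus T$, and let $p=\PP_T(h_T\ge0)$. Let $W$ be the $W_2$ distance between $\PP_T$ and the law of $x$. The transport inequality gives
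\[
|\bar x-\bar x^T|^2\le W^2\le2\ln(1/p).
\]
Under $\PP_T$ and given $h_{T^c}$, the vector $h_T$ is Gaussian with some mean $b'$ and with covariance spectrum in $[\Lambda^{-1},\Lambda]$. It lies in $[0,1]^j$ with probability at least $e^{-C(j+|b'|^2)}$. By Jensen's inequality and the covariance bound,
\[
\ln(1/p)\le C(j+\E_T|h_T|^2)\le C(j+|a_T\bar x^T|^2).
\]
This proves (iii).

For (iv), the function $z\mapsto\ln\PP_T(h_T\ge-z)$ on $\mathbb R^T$ is concave. Its gradient at $0$ is $\lambda_T$, whose entries are at most $1$ by (i). Hence $\PP_T(h_T\ge-z)\le p\exp(\sum z_\mu)$ for $z\ge0$. Averaging over independent exponential variables $z_\mu$ of rate $2$ gives $\E_T\exp(-2\|(h_T)_-\|_1)\le2^jp$. Since $(h_T)_-=0$ on the version space of $Z$, we obtain
\[
\ln(1/p)\le j\ln2+2\,\E_T\|(h_T)_-\|_1\le j\ln2+2\sqrt{j\Lambda}\,W\le j\ln2+C\sqrt{j\ln(1/p)} .
\]
Thus $\ln(1/p)\le Cj$.
\end{proof}

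\section{The planted teacher and its correlations}\label{app:planted}

We prove Proposition~\ref{prop:planted}. The constants $\Lambda$, $A\ge1$, $\tau=(1-n)/(100A)$ and $\eta\le\tau/2$ are fixed in this order and depend only on $n$. Inequalities are for large $N$.

\subsection{The typical event}

Let $\mathcal E$ be the following event, which is invariant under rotations:
\begin{itemize}
\item[(E1)] the spectrum of $G$ lies in $[\Lambda^{-1},\Lambda]$, and $\|a_Ta_T^\top-I\|\le\tau$ whenever $|T|\le\eta k$;
\item[(E2)] $|a_T\bar x^T|^2\le12j\ln(ek/j)$ whenever $|T|=j\ge1$;
\item[(E3)] $r(Z)\le2^ke^{-N\HH_R+N^{2/3}}$.
\end{itemize}
Under $\Q_R$ the inputs are i.i.d.\ Gaussian, and the labels do not affect singular values. So (E1) holds w.h.p.\ for large $\Lambda$ and small $\eta$, by \eqref{eq:DS} and a union bound. The inputs in $T$ are independent of $Z\setminus T$, and $|\bar x^T|\le\sqrt N$. Thus $|a_T\bar x^T|^2$ is dominated by a $\chi^2_j$ variable. Since $\PP(\chi_j^2>z)\le2^{j/2}e^{-z/4}$, property (E2) fails with probability at most $\sum_{j=1}^k(j/ek)^j=o(1)$. Property (E3) holds w.h.p.\ by Lemma~\ref{lem:aep}.

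Let $\hat h=\sqrt N a\hat x$ be the vector of margins of the Bayes point. On $\mathcal E$ we have $|\bar x|\asymp\sqrt N$, so $\hat h_\mu\asymp\bar h_\mu$. Lemma~\ref{lem:bayes}(iii) and (E2) give
\begin{equation}\label{eq:tails}
|\hat h_T|^2\le Cj\ln(ek/j),\qquad |T|=j.
\end{equation}
Put $l=k-j\ge1$. By Lemma~\ref{lem:bayes}(i) and Jensen's inequality,
\[
\dist(\bar x,L_T)^2\ge\Lambda^{-1}|\lambda_{T^c}|^2\ge c\,l\exp(-C|\bar h_{T^c}|^2/l).
\]
Applying \eqref{eq:tails} to $T^c$ yields
\begin{equation}\label{eq:dist}
\dist(\hat x,L_T)\ge c\,(1-j/k)^C .
\end{equation}
The constants in \eqref{eq:tails} and \eqref{eq:dist} depend only on $n$ and $\Lambda$.

\subsection{Construction of the triple}

Draw $Z$ from $\Q_R$ conditioned on $\mathcal E$. Let $\kappa=\alpha^{-2n/3}$ and $K=\sqrt{A\ln\alpha}$, and let $\tilde h$ be $\hat h$ with its entries clipped to $[\kappa,K]$. By Lemma~\ref{lem:bayes}(ii), at most $C\kappa^2N$ entries of $\hat h$ are below $\kappa$. By \eqref{eq:tails}, at most $CNe^{-cK^2}$ entries are above $K$. A second use of \eqref{eq:tails} bounds the sum of their squares by $CNe^{-cK^2}$. The vector $x^*=a^\top G^{-1}\tilde h/\sqrt N$ has margins $\tilde h$, and for $A$ large enough
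\begin{equation}\label{eq:clip}
|x^*-\hat x|^2\le C(\kappa^4+e^{-cK^2})=o(s^2).
\end{equation}
Let $\omega$ be a uniform unit vector in $\ker a$, and put
\[
x^c=\cos\psi\,\frac{x^*}{|x^*|}+\sin\psi\,\omega .
\]
Draw $u$ uniformly from the cap of angular radius $\theta=\arcsin s$ around $x^c$. The construction commutes with rotations, so $u$ is uniform. Together with \eqref{eq:clip} this proves (a).

Let $X$ consist of the samples with $|F^\mu\cdot(u-x^c)|\le\frac12\kappa\cos\psi$. They satisfy
\begin{equation}\label{eq:regular}
0<y^\mu F^\mu\cdot u\le(1+\tau)\tilde h_\mu+\kappa .
\end{equation}
We have $|F^\mu\cdot(u-x^c)|\le2Ks^2+s|F^\mu\cdot\zeta|$, where $\zeta$ is a uniform unit vector orthogonal to $x^c$. Also $Ks^2=o(\kappa)$ and $|F^\mu|^2\le\Lambda N$. So each sample is excluded from $X$ with probability at most $2e^{-c\kappa^2/s^2}\le2\exp(-c\alpha^{2n/3})$. Since $\gamma<2n/3$, Markov's inequality proves (b).

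\subsection{Large and intermediate subsets}

Fix $u$ and a set $T$ of $j$ samples, and write $Z=T\cup Z'$. Let $\mathcal F$ be the event that $Z\in\mathcal E$ and that \eqref{eq:regular} holds on $T$. Since $u$ is uniform and $\Q_R(\mathcal E)\ge1/2$, the correlation function of $X$ at $T$ given $u$ is at most $2\frac{k!}{(k-j)!}\Psi$, where
\[
\Psi=\int r(Z)\,\mathbf 1_{\mathcal F}\,\frac{\PP_\omega(\angle(u,x^c)\le\theta)}{\sigma_N(s)}\,d\nu^{k-j}(Z').
\]
Property (E3) and \eqref{eq:cap} give \eqref{eq:top} at once.

For the other two bounds we average over a symmetry. Apply to $u$ an orthogonal map that fixes $L_T$ pointwise. This leaves $\Psi$ unchanged, as one sees by applying the same map to $Z'$. It also leaves $\mathcal F$ unchanged, because $\mathcal F$ involves $u$ only through $\proj_Tu$. We may therefore average the cap indicator over the orbit of $u$. This orbit is a sphere of radius $d=\dist(u,L_T)$ in an affine space of dimension $N-j$. The cap around $x^c$ has diameter $2s$. If $d\ge2s$, it meets the orbit in a cap of relative measure at most $\sigma_{N-j}(s/d)$. By \eqref{eq:delete} and \eqref{eq:cap},
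\begin{equation}\label{eq:orbit}
\Psi\le C\,(2/s)^j\,d^{-N}\,\PP'(\mathcal F)\qquad\text{if }d\ge2s .
\end{equation}
Here, under $\PP'$, the set $T$ is fixed and $Z'$ is a sample of size $k-j$ from the rule $R$.

Suppose that $j\le k-k/\ln^2\alpha$ and $\Psi>0$. Then $u$ is within $\theta$ of a center $x^c$ built from some $Z\in\mathcal E$. As $\omega$ is orthogonal to all the inputs, $\dist(x^c,L_T)\ge\dist(x^*/|x^*|,L_T)$. By \eqref{eq:dist} and \eqref{eq:clip}, $d\ge(\ln\alpha)^{-C}\ge2s$. Now \eqref{eq:orbit} gives \eqref{eq:mid}.

\subsection{Small subsets}

Let $j\le\eta k$. The factor $d^{-N}$ is large when the samples of $T$ have large margins with respect to $u$. We show that $\PP'(\mathcal F)$ then compensates for it. We may assume $\PP'(\mathcal F)>0$.

Put $w=\sqrt N|\proj_Tu|$. On $\mathcal F$, property (E1), inequality \eqref{eq:regular} and the bound $\tilde h_\mu\le\min(K,\hat h_\mu+\kappa)$ give
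\begin{equation}\label{eq:w}
w\le2K\sqrt j,\qquad w\le\frac{1+\tau}{\sqrt{1-\tau}}|\hat h_T|+\sqrt j\le(1+3\tau)\sqrt N|\proj_T\hat x|+\sqrt j .
\end{equation}
By \eqref{eq:tails}, $w^2\le\tau N$ if $\eta$ is small enough. Hence $d^2=1-w^2/N\ge1-\tau$, and
\begin{equation}\label{eq:dN}
d^{-N}\le e^{(1+2\tau)w^2/2}.
\end{equation}

For $U\subset T$, let $\zeta_U$ be the unit vector along the component of $\bar x^U$ orthogonal to $L_{T\setminus U}$. This component is almost surely nonzero, by Lemma~\ref{lem:bayes}(i). On $\mathcal F$, consider $U=\{\mu\in T:\bar h_\mu\ge1\}$. Lemma~\ref{lem:bayes}(iv) gives $|\bar x-\bar x^U|\le C\sqrt j$. Moreover $|\proj_{T\setminus U}\bar x|\le C|\bar h_{T\setminus U}|\le C\sqrt j$. So $\bar x$ is within $C\sqrt j$ of $|\bar x|\zeta_U$, and
\[
\sqrt N|\proj_T\hat x|\le\sqrt N|\proj_T\zeta_U|+C\sqrt j .
\]
Insert this in \eqref{eq:w}, square, and use $N\le(1+\tau)(N-j)$. We find that on $\mathcal F$,
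\begin{equation}\label{eq:zeta}
(N-j)|\proj_T\zeta_U|^2\ge(1-8\tau)w^2-Cj\qquad\text{for some }U\subset T.
\end{equation}

Now fix $U$. The vector $\bar x^U$ depends only on $T\setminus U$ and $Z'$, and the law of $Z'$ is invariant under rotations. So under $\PP'$ the vector $\zeta_U$ is uniform on the unit sphere of $L_{T\setminus U}^\perp$, a space of dimension $N'\ge N-j$. On that space $\proj_T$ is a projection of rank $|U|\le j$. Write $\zeta_U=g/|g|$ with $g$ standard Gaussian in that space. Then $N'|\proj_T\zeta_U|^2=\E[\,|\proj_Tg|^2\mid\zeta_U]$, and Jensen's inequality gives
\[
\E'\exp\Big(\frac{1-\tau}{2}(N-j)|\proj_T\zeta_U|^2\Big)\le\tau^{-j/2}.
\]
By \eqref{eq:zeta} and a union bound over the $2^j$ sets $U$, we get $\PP'(\mathcal F)\le C^je^{-(1-9\tau)w^2/2}$. Combining this with \eqref{eq:orbit}, \eqref{eq:dN} and $w^2\le4Aj\ln\alpha$,
\[
\Psi\le(C/s)^je^{6\tau w^2}\le\big(C\alpha^{\,n+24\tau A}\big)^j .
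\]
Since $24\tau A<(1-n)/4$, this proves \eqref{eq:low} and completes the proof of Proposition~\ref{prop:planted}.

\section{Embedding in a Poisson process}\label{app:embed}

\subsection{One round of resampling}

The following lemma is the Poisson version of the main step of \cite{MNSZ}.

\begin{lemma}\label{lem:resample}
Let $B$ be a random set of at most $k$ samples with correlations at most $(\rho_j)$. Let $\Pi$ be an independent Poisson process of intensity $t\nu$, for any $t>0$. Given $(B,\Pi)$, draw $B'$ from the conditional law of $B$ given $B\cup\Pi$. For any set $\mathcal I$ of pairs $(i,j)$ with $j\ge1$,
\[
\PP\big((|B|,|B\cap B'|)\in\mathcal I\big)\le2\sqrt\Delta,\qquad
\Delta=\max_{i\le k}\sum_{j:(i,j)\in\mathcal I}\binom ij\frac{\rho_j}{t^{j}} .
\]
\end{lemma}

\begin{proof}
The correlation bounds imply that $B$ has a density $f$, in the sense that $\E\varphi(B)=\sum_i\frac1{i!}\int\varphi f\,d\nu^i$. Its correlation function is $\rho(T)=\sum_i\frac1{i!}\int f(T\cup J)\,d\nu^i(J)$, which is at most $\rho_{|T|}$ almost everywhere. The Mecke formula \cite{LP} states that
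\[
\E\sum_{J\subset\Pi,\,|J|=i}\varphi(J,\Pi)=\frac{t^i}{i!}\int\E\,\varphi(J,\Pi\cup J)\,d\nu^i(J).
\]
It shows that $W=B\cup\Pi$ has density $\mathcal L(W)=\sum_{J\subset W}f(J)t^{-|J|}$ with respect to the law of $\Pi$. It also shows that $\PP(B=J\mid W)=f(J)t^{-|J|}/\mathcal L(W)$. In particular $\PP(\mathcal L(W)\le\sqrt\Delta)\le\sqrt\Delta$. For $T\subset B$, the same formula gives
\[
\E\big[\mathcal L(W)\mathbf 1\{B\cap B'=T\}\mid B\big]=\E\Big[\sum_{J\subset\Pi}f(T\cup J)\,t^{-|T|-|J|}\,\Big|\,B\Big]=\rho(T)\,t^{-|T|}.
\]
Summing over $T$, the expectation of $\mathcal L(W)$ on the event in the statement is at most $\Delta$. So the part of that event where $\mathcal L(W)>\sqrt\Delta$ has probability at most $\sqrt\Delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:embed}}

We work conditionally on $u$. Let $M=\lceil2\alpha^\gamma\rceil$, $t'=N\alpha^{(3+n)/4}$ and $t_1=t-Mt'=(2-o(1))P$. Let $\Pi$ be the union of independent Poisson processes $\Pi_1,\dots,\Pi_{M+1}$. The first has intensity $t_1\nu$ and the others have intensity $t'\nu$.

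Let $X_0$ be a copy of $X$ independent of these processes. Given $X_m$, let $B_m=X_m\setminus(\Pi_1\cup\dots\cup\Pi_m)$ be its uncovered part. Draw $X_{m+1}$ from the conditional law of $X_m$ given $\Pi_1,\dots,\Pi_m$ and $B_m\cup\Pi_{m+1}$. Resampling from a conditional law preserves the distribution, so every $X_m$ has exactly the law of $X$.

The set $B_m'=X_{m+1}\setminus(\Pi_1\cup\dots\cup\Pi_m)$ lies in $B_m\cup\Pi_{m+1}$. Therefore $B_{m+1}\subset B_m\cap B_m'$, and by induction $B_m\subset X_0$. Since $X_0$ is independent of the Poisson processes, $B_m$ has correlations at most $(\rho_j)$ given $\Pi_1,\dots,\Pi_m$. It is also conditionally independent of $\Pi_{m+1}$. So Lemma~\ref{lem:resample} applies in every round.

In the first round take $\mathcal I=\{(i,j):j>\eta k\}$, so that $\Delta\le\sum_{j>\eta k}\binom kj\rho_jt_1^{-j}$. By \eqref{eq:mid}, each term with $j\le k-k/\ln^2\alpha$ is at most
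\[
(\ln\alpha)^{CN}\alpha^{-(1-n)\eta k}\le e^{-N}.
\]
For the other terms put $l=k-j<k/\ln^2\alpha$. Then $\binom kl t_1^l/l!=e^{O(k/\ln\alpha)}=e^{o(N)}$. By \eqref{eq:top} and Stirling's formula, each such term is at most
\[
\frac{k!\,2^k}{t_1^k}\,e^{-N\HH_R}s^{-N}e^{o(N)}=\Big(\frac{\pi\epsilon_R}{s}\Big)^Ne^{o(N)}=(1+\delta/2)^{-N}e^{o(N)} .
\]
Hence $\Delta\to0$, and $|B_1|\le\eta k$ w.h.p.

In each later round take $\mathcal I=\{(i,j):i\le\eta k,\ j>i/2\}$. By \eqref{eq:low}, $\rho_j/t'^j\le\alpha^{-(1-n)j/4}$ for $j\le\eta k$, so
\[
\Delta\le\max_{i\ge1}\big(2\alpha^{-(1-n)/8}\big)^i=2\alpha^{-(1-n)/8}.
\]
The probability that one of these $M$ rounds fails to halve an uncovered part of size at most $\eta k$ is thus at most $3M\alpha^{-(1-n)/16}=o(1)$. So w.h.p.
\[
|X_{M+1}\setminus\Pi|\le k2^{-M}\le\tfrac k2e^{-\alpha^\gamma}.
\]
Finally set $X=X_{M+1}$, and draw $Z$ from its conditional law given $(X,u)$ in Proposition~\ref{prop:planted}. The conditional law of $\Pi$ does not depend on $u$, so this is the required coupling. \qed

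\end{document}
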